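\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\X}{\bm{X}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\F}{\bm{F}}
\newcommand{\D}{\bm{D}}
\newcommand{\Id}{\bm{I}_d}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\qb}{\bm{q}}
\newcommand{\vb}{\bm{v}}
\newcommand{\ub}{\bm{u}}
\newcommand{\kb}{\bm{k}}
\newcommand{\ab}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\sft}[1]{\mathbb{S}(#1)}
\newcommand{\nrm}[1]{\mathrm{norm}(#1)}
\newcommand{\tn}[1]{\|#1\|_{\ell_2}}
\newcommand{\tone}[1]{\|#1\|_{\ell_1}}

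\title{On the Length Generalization of Convolution-Augmented Attention:\\
Two Inputs Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolution lets a single attention layer perform associative recall. Li, Zhang,
Huang and Oymak showed that every layer in a natural class that is accurate at one
context length $L$ also generalizes to other lengths $L'$. We give a short proof of
this theorem. For each pair of tokens we evaluate the layer on two inputs, and the
theorem follows from the four inequalities that result. The argument also proves
more: the training error need only be below a constant rather than $O(1/L)$, and the
test error grows like $L'/L$ rather than $L'$, which is optimal. We also reprove their
one-layer construction for $N$-gram recall. Both printed statements need small
corrections, which we justify by examples.
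\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Li et al.~\cite{cat} & This paper\\
\midrule
Inputs examined per pair of tokens & up to $L-1$ & $2$\\
Control of the filter & look-ahead taps one at a time & all taps at once\\
Cases on the filter width & two & none\\
\midrule
Required accuracy & $\eps_0\le R_0/L$ & $\eps_0\le 1/8$\\
Filter error & $O(L\eps_0)$ & $25\eps_0$\\
Output error at length $L'$ & $O(L'\eps_0)$ & $\big(25+8\frac{L'-2}{L-2}\big)\eps_0$\\
\bottomrule
\end{tabular}
\caption{The two proofs of length generalization and what they yield. Here $\eps_0$ is
the error at length $L$ divided by the separation of the token embeddings.}
\label{tab:compare}
\end{table}

\section{Introduction}

In associative recall (AR), a model must find the earlier occurrence of its last input
token and report the token that came next. Attention can find the occurrence, and a
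convolution can step to its neighbor. The Convolution-Augmented Transformer (CAT) of
Li, Zhang, Huang and Oymak~\cite{cat} does both in one layer by filtering the keys,
queries and values. Their paper first constructs a layer that solves AR and its
$N$-gram variant \cite[Theorem 1]{cat}. Its main theorem is a converse
\cite[Theorem 2]{cat}: any layer with a nonnegative value filter that solves AR
accurately at one length is close to the constructed one, and hence works at other
lengths.\footnote{All numbering and all comments on \cite{cat} refer to the arXiv
version of July 2024.}

The proof in \cite{cat} moves a query token $\qb$ through a background of copies of
another token $\vb$. It estimates the look-ahead taps of the filter one at a time,
treats the widest filters separately, and then propagates the estimates through the
layer. We show that the two extreme positions are enough:
\begin{equation}\label{eq:inputs}
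\A=(\qb,\underbrace{\vb,\dots,\vb}_{L-2},\qb),\qquad
\B=(\underbrace{\vb,\dots,\vb}_{L-2},\qb,\qb).
\end{equation}
The two inputs contain the same block of $\vb$'s, and convolution commutes with
translation. Attention that falls on the block therefore extracts the same amount of
$\vb$ from both. This amount must be small, because $\vb$ is the wrong answer on $\B$.
The output on $\A$ then measures the total mass of the filter, and the output on $\B$
shows that a single tap carries almost all of it. Our contributions are as follows.
\begin{itemize}
\item We prove the length generalization theorem from four scalar inequalities, with
no case analysis (Theorem~\ref{thm:len}, Appendix~\ref{app:len}). The proof uses no
outside result.
\item The same proof saves a factor of $L$ in both the hypothesis and the conclusions
(Table~\ref{tab:compare}). The resulting rate is optimal up to a constant.
\item We reprove the $N$-gram construction, handling its two variants together and
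without estimating the softmax normalization (Theorem~\ref{thm:nar}). We also identify
degenerate inputs on which the construction can fail.
\end{itemize}

\section{Related Works}

\noindent\textbf{Convolution-augmented attention.} The closest work is \cite{cat}, and
we know of no other proof of its length generalization theorem. We take from it the
use of two-token inputs, among which are $\A$ and $\B$, the passage from output error
to error in the two token coefficients, and the bound $\eps_0/(1-O(\eps_0))$ on the
ratio of attention weights as an intermediate goal. The new steps are the shared block
and the bound on the total mass of the filter. One-layer recall through a shift of the
keys appears earlier in the smeared-key model of Olsson et al.~\cite{olsson}, and was
studied further in \cite{kv}.

\smallskip
\noindent\textbf{Recall of $N$-grams.} Recall is a standard test for sequence
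architectures \cite{zoology}. Encoding an $N$-gram by a normalized weighted sum of its
tokens is used in \cite{cat,rajaraman,ekbote}. The idea of separating such sums for
generic weights by a nonzero polynomial is from \cite{cat}. Our verification that the
polynomial is nonzero is an instance of a classical fact on pairs of locally linearly
dependent operators; see \cite{bresar} for that subject. We prove the instance we need.

\smallskip
\noindent\textbf{Length generalization.} General guarantees for attention models are
given in \cite{ahuja,huang}, and quantitative bounds on the required training length in
\cite{izzo,henry}. These works concern other model classes, and we do not use them.

\section{Problem Setup}

\subsection{Convolution-Augmented Attention}

The vocabulary $\Vc\subset\R^d$ is a finite set of at least two unit vectors. Its
separation is measured by
\[
\eta=\min_{\ab\ne\bb\in\Vc}\tn{\ab-\bb},\qquad
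\Delta=\Big(1-\max_{\ab\ne\bb\in\Vc}(\ab^\top\bb)^2\Big)^{1/2}.
\]
An input of length $\ell$ is a matrix $\X$ with rows $\x_0,\dots,\x_{\ell-1}\in\Vc$,
and $\x_j=0$ for all other $j$. A filter $\F=(F_k)$ acts by
$(\X*\F)_j=\sum_kF_k\x_{j-k}$ for $0\le j<\ell$. The filter $\D_i$ has a single unit
tap at $k=i$, so $(\X*\D_{-1})_j=\x_{j+1}$. We write $\mathbb{S}$ for softmax, and
$\nrm{\cdot}$ rescales each nonzero row to unit length.

\begin{definition}[CAT layer \cite{cat}]
Let $\X_k,\X_q,\X_v$ be filtered, and possibly normalized, copies of $\X$, and let $\qb$
be the last row of $\X_q$. The layer outputs
$f(\X)=(\X_v\W_v)^\top\sft{\X_k\W_k\W_q^\top\qb}$. It \emph{returns} the token nearest
to $f(\X)$.
\end{definition}

\subsection{Recall Tasks}

The \emph{window} at position $j$ is $\Z_j=(\x_j,\x_{j-1},\dots,\x_{j-N+1})$.

\begin{definition}[AR and $N$-gram AR]
An input of length $\ell>N$ is an \emph{NAR input} if $\Z_i=\Z_{\ell-1}$ for exactly
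one $i<\ell-1$. Its \emph{target} is $\y=\x_{i+1}$. For $N=1$ we call it an \emph{AR
input}, and we let $\s_\star\in\R^\ell$ equal $1/2$ at positions $i$ and $\ell-1$ and
$0$ elsewhere.
\end{definition}

As in \cite{cat}, $i=\ell-2$ is allowed. Thus $\A$ and $\B$ in \eqref{eq:inputs} are AR
inputs, with targets $\vb$ and $\qb$.

\begin{definition}[Degenerate input]
An NAR input is \emph{degenerate} if it has a window $\Z_j\ne\pm\Z_{\ell-1}$, with
$0\le j<\ell$, such that all entries of $\Z_j$ and $\Z_{\ell-1}$ lie on one line through
the origin.
\end{definition}

No input is degenerate when $N=1$. When $N\ge2$ and $\Delta>0$, an input is degenerate
exactly when its last $N$ tokens all equal its first token, which a dedicated start
token prevents.

\section{Provable Guarantees for Convolution-Augmented Attention}

\noindent\textbf{$N$-gram AR.} We begin with the construction, which is proved in
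Appendix~\ref{app:nar}.

\begin{theorem}[Solving NAR]\label{thm:nar}
Let $\F=(F_0,\dots,F_{N-1})$. Take $\X_q=\nrm{\X*\F}$, $\X_k=\nrm{\X*\F_k}$,
$\X_v=\X*\F_v$ and $\W_k=\W_q=\sqrt c\,\Id$, with one of the following choices.
\begin{itemize}
\item \textbf{Value delay:} $\F_k=\F$, $\F_v=\D_{-1}$, $\W_v=2\Id$.
\item \textbf{Key delay:} $\F_k=\D_1*\F$, $\F_v=\D_0$, $\W_v=\Id$.
\end{itemize}
For almost every $\F\in\R^N$ there is $c_0>0$ such that, for every $L$, the layer with
$c=c_0\log(4L/\eta)$ returns the target of every nondegenerate NAR input of length at
most $L$.
\end{theorem}

This is \cite[Theorem 1]{cat} with the word ``nondegenerate'' added. Without that word
the statement fails on an open set of filters (Appendix~\ref{app:examples}).

\medskip
\noindent\textbf{Length generalization.} The main theorem says that an accurate layer
must resemble the value-delay construction. Its proof, in Appendix~\ref{app:len}, is
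independent of Theorem~\ref{thm:nar}.

\begin{theorem}[Length generalization]\label{thm:len}
Let $L\ge3$ and $\Delta>0$. Let $\W\in\R^{d\times d}$ be arbitrary, and let $\F$ be a
nonnegative filter supported on $|k|\le L-1$. For an input $\X$ with last token $\qb$,
set
\[
f(\X)=(\X*\F)^\top\sft{\X\W\qb}.
\]
Suppose that $\tn{\y-f(\X)}\le\eps$ on all AR inputs of length $L$, and that
$\eps_0:=\eps/\Delta\le1/8$. Then the following hold for every AR input $\X$ of any
length $L'\ge2$, with $\kappa=\min\{L',\,4\frac{L'-2}{L-2}\}$.
\begin{itemize}
\item \textbf{Filter:} $\tone{\F-2\D_{-1}}\le25\eps_0$.
\item \textbf{Attention:} $\tone{\sft{\X\W\qb}-\s_\star}\le\kappa\eps_0\le L'\eps_0$.
\item \textbf{Output:} $\tn{\y-f(\X)}\le(25+2\kappa)\eps_0\le15L'\eps_0$.
\end{itemize}
\end{theorem}

Theorem 2 of \cite{cat} assumes $\eps_0\le R_0/L$ and bounds the attention and output
errors by $L'\eps_0$ and $RL'\eps_0$. Both bounds follow exactly as stated, with
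$R_0=3/8$ and $R=15$.

Its filter bound is printed as $\tone{\F-\D_{-1}}\le L\eps_0$. This must be read as
$\tone{\F-2\D_{-1}}=O(L\eps_0)$, which is what the proof there derives. The factor $2$
compensates for the two copies of the query sharing the attention. The unspecified
constant is also needed, since even $\tone{\F/2-\D_{-1}}\le L\eps_0$ fails at $L=3$
(Appendix~\ref{app:examples}). Our bound has no factor $L$. It therefore implies the
corrected bound for every $L\ge3$, and gives $\tone{\F/2-\D_{-1}}\le L\eps_0$ for
$L\ge13$.

\section{Discussion}

Two inputs per ordered pair of tokens certify a CAT layer at all lengths. The proof
also separates two sources of error. The filter contributes $O(\eps_0)$ at every
length. Attention contributes $O(\eps_0/L)$ per distractor token, so only the ratio of
test length to training length matters. Appendix~\ref{app:examples} shows that this
rate cannot be improved.

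\smallskip
\noindent\textbf{Limitations and future work.} Like the original, Theorem~\ref{thm:len}
assumes a nonnegative filter and a worst-case error bound. Signed filters and
average-case error would be natural next steps. We do not treat the other results of
\cite{cat}, on $N$-gram length generalization, selective copying and landmark
attention.

\appendix
\section{Proofs on Associative Recall}

\subsection{Proof of Theorem \ref{thm:nar}}\label{app:nar}

\begin{proof}
For a window $\Z=(\z_0,\dots,\z_{N-1})$ put $\sigma(\Z)=\sum_kF_k\z_k$.

\smallskip
\noindent\textbf{Separating the keys.} Let $\Z$ be the last window of a nondegenerate
input, and let $\Ub\ne\Z$ be another of its windows or the zero window. We claim that,
for almost every $\F$, we have $\sigma(\Z)\ne0$ and
$\nrm{\sigma(\Ub)}\ne\nrm{\sigma(\Z)}$. The first assertion is clear, and it gives the
second when $\Ub\in\{0,-\Z\}$. For any other $\Ub$ it suffices that
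$\sigma(\Ub)\wedge\sigma(\Z)$ is a nonzero polynomial in $\F$.

Suppose it is zero. Its coefficient of $F_k^2$ gives $\ub_k=\lambda_k\z_k$ with
$\lambda_k\in\{0,\pm1\}$. Its coefficient of $F_kF_l$ then gives
$(\lambda_k-\lambda_l)\,\z_k\wedge\z_l=0$. By nondegeneracy, two entries of $\Z$ are
not parallel. No entry is parallel to both of them, so all $\lambda_k$ are equal. Hence
$\Ub\in\{0,\pm\Z\}$, a contradiction.

There are finitely many pairs $(\Ub,\Z)$. So for almost every $\F$ there is $\gamma>0$
with $\nrm{\sigma(\Ub)}^\top\nrm{\sigma(\Z)}\le1-\gamma$ for all of them. Take
$c_0=1/\gamma$.

\smallskip
\noindent\textbf{Decoding.} Let $\kb_j=\nrm{\sigma(\Z_j)}$. Under either delay, the
output on an input of length $\ell\le L$ is a positive multiple of
\[
\sum_{j\le\ell-2}e^{c(\kb_j^\top\kb_{\ell-1}-1)}\,\x_{j+1},
\]
where $j$ starts at $0$ for value delay and at $-1$ for key delay. The matching window
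contributes exactly $\y$, and the other terms have total norm at most
$Le^{-c\gamma}=\eta/4$. So $\y$ is the unique token nearest to this sum. Since tokens
have unit norm, positive scaling does not change the nearest token.
\end{proof}

\subsection{Proof of Theorem \ref{thm:len}}\label{app:len}

\begin{lemma}\label{lem:two}
Under the hypotheses of Theorem~\ref{thm:len}, let $\qb\ne\vb$ be tokens and put
$t=e^{(\vb-\qb)^\top\W\qb}$. Then
\[
t\le\frac{\eps_0}{1-2\eps_0},\qquad (L-2)\,t\le4\eps_0,\qquad
\tone{\F-2\D_{-1}}\le25\eps_0.
\]
\end{lemma}

\begin{proof}
On both inputs in \eqref{eq:inputs}, each $\qb$ receives attention
$p=1/(2+(L-2)t)$ and each $\vb$ receives attention $r=tp$. Put $n=L-1$ and
\[
S=\sum_{0<|k|<n}F_k,\qquad T=\sum_{0<j,m<n}F_{j-m}.
\]
With attention weights $s_j$, the output is $\sum_{j,m}s_jF_{j-m}\x_m$. Summing
$F_{j-m}$ over the pairs $(j,m)$ with a given value of $(\x_j,\x_m)$ gives
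\[
\begin{array}{c|cccc}
(\x_j,\x_m)&(\qb,\qb)&(\vb,\qb)&(\qb,\vb)&(\vb,\vb)\\\hline
\A&2F_0+F_n+F_{-n}&S&S&T\\
\B&F_{-1}+2F_0+F_1&\le2S+F_{-n}&\ge F_1&T
\end{array}
\]
The two inequalities in row $\B$ hold because the lags $j-m$ of type $(\vb,\qb)$ are
$-1,\dots,-(n-1)$ and $-2,\dots,-n$, and those of type $(\qb,\vb)$ are their negatives.

Each of $\qb,\vb$ is at distance at least $\Delta$ from the line spanned by the other,
so $\tn{\alpha\qb+\beta\vb}\ge\Delta\max(|\alpha|,|\beta|)$. In each output, the
coefficient of the target is therefore within $\eps_0$ of $1$, and the other
coefficient is at most $\eps_0$:
\begin{align}
|pS+rT-1|&\le\eps_0&&(\vb\text{ in }f(\A)),\label{Av}\\
p(2F_0+F_n+F_{-n})+rS&\le\eps_0&&(\qb\text{ in }f(\A)),\label{Aq}\\
pF_1+rT&\le\eps_0&&(\vb\text{ in }f(\B)),\label{Bv}\\
p(F_{-1}+2F_0+F_1)+r(2S+F_{-n})&\ge1-\eps_0&&(\qb\text{ in }f(\B)).\label{Bq}
\end{align}

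By \eqref{Av} and \eqref{Bv}, $pS\ge1-2\eps_0$, while $rS\le\eps_0$ by \eqref{Aq}.
Dividing gives the first claim. In particular $r\le p$, so subtracting \eqref{Bv} and
twice \eqref{Aq} from \eqref{Bq} leaves
\begin{equation}\label{tap}
pF_{-1}\ge1-4\eps_0\ge1/2.
\end{equation}
The tap $F_{-1}$ occurs once in $S$ and $L-3$ times in $T$. Hence
$(L-2)rF_{-1}\le rS+rT\le2\eps_0$, and dividing by \eqref{tap} gives the second claim.

It follows that $2\le1/p\le2+4\eps_0$. Adding \eqref{Av} and \eqref{Aq} gives
$p\tone{\F}\le1+2\eps_0$, so $\tone{\F}\le2(1+2\eps_0)^2\le2+9\eps_0$. By \eqref{tap},
$F_{-1}\ge2-8\eps_0$. Therefore
\[
\tone{\F-2\D_{-1}}=\tone{\F}-2+2\max(2-F_{-1},0)\le9\eps_0+16\eps_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:len}]
The filter bound is part of Lemma~\ref{lem:two}. Let $\X$ be an AR input of length
$L'=M+2$, let $\s=\sft{\X\W\qb}$, and let $\tau$ be the sum of
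$e^{(\x_j-\qb)^\top\W\qb}$ over the $M$ positions with $\x_j\ne\qb$. Each copy of $\qb$
receives attention $1/(2+\tau)$, so $\tone{\s-\s_\star}=2\tau/(2+\tau)$. This is
increasing in $\tau$, and the two bounds on $t$ give
\[
\frac{2\tau}{2+\tau}\le\frac{2M\eps_0}{2+(M-4)\eps_0}\le(M+2)\eps_0,
\qquad
\frac{2\tau}{2+\tau}\le\tau\le\frac{4M\eps_0}{L-2}.
\]
The first chain uses $4+(M+2)(M-4)\eps_0\ge4-9\eps_0>0$. This proves the attention
bound.

Finally, $\y=2(\X*\D_{-1})^\top\s_\star$ because $\x_{L'}=0$. Thus
\begin{equation}\label{split}
f(\X)-\y=\big(\X*(\F-2\D_{-1})\big)^\top\s+2(\X*\D_{-1})^\top(\s-\s_\star).
\end{equation}
Tokens have unit norm and $\tone{\s}=1$, so the right side has norm at most
$\tone{\F-2\D_{-1}}+2\tone{\s-\s_\star}\le(25+2\kappa)\eps_0$.
\end{proof}

\section{Examples on Sharpness and the Printed Statements}\label{app:examples}

The proofs above do not depend on these examples.

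\smallskip
\noindent\textbf{The rate $L'/L$ is optimal.} Take orthonormal tokens, $\F=2\D_{-1}$
and $\W=c\Id$, and put $t=e^{-c}$. By \eqref{split}, the error at length $L$ is at most
$\eps_0=\eps:=2(L-2)t$. On the input $\B$ of length $L'\ge3$, the wrong token has
coefficient
\[
\frac{2(L'-3)t}{2+(L'-2)t}\ \ge\ \frac{L'-3}{4(L-2)}\,\eps_0
\qquad\text{whenever }(L'-2)\eps_0\le4(L-2).
\]

\smallskip
\noindent\textbf{The printed filter bound.} Take $L=3$, orthonormal tokens and
$\W=c\Id$. For small $\theta>0$, let the nonzero taps be $F_{-1}=2-8\theta$ and
$F_{-2}=F_1=6\theta$. Every AR input of length $3$ has the form $\A$ or $\B$, and as
$c\to\infty$,
\[
f(\A)\to(1-\theta)\vb+3\theta\qb,\qquad f(\B)\to(1-\theta)\qb+3\theta\vb.
\]
So the worst error $\eps_0$ tends to $\sqrt{10}\,\theta$, which is arbitrarily small,
while $\tone{\F-\D_{-1}}>1$. Moreover
$\tone{\F/2-\D_{-1}}=10\theta>3\sqrt{10}\,\theta$. Hence the bound $L\eps_0$ fails for
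large $c$ even after the filter is halved.

\smallskip
\noindent\textbf{Degenerate inputs.} Let $N=2$ and $F_0>F_1>0$. In each pair below, the
two NAR inputs have different targets but produce the same query and the same multiset
of key--value pairs. Their outputs therefore coincide, for either delay and every $c$.
\begin{itemize}
\item \emph{Zero padding.} For orthonormal tokens $\ab,\bb,\bb'$, take
\[
(\ab,\bb,\ab,\ab,\bb',\ab,\ab)\quad\text{and}\quad(\ab,\bb',\ab,\ab,\bb,\ab,\ab),
\]
with targets $\bb'$ and $\bb$. The incomplete window $(\ab,0)$ has the same normalized
key as $(\ab,\ab)$.
\item \emph{Antipodal tokens.} For $\bb=-\ab$, take
\[
(\ab,\bb,\ab,\ab,\bb,\ab)\quad\text{and}\quad(\ab,\ab,\bb,\ab,\bb,\ab),
\]
with targets $\ab$ and $\bb$. Here $\kb_j=\x_j$, and the two inputs have the same first
token, last token and multiset of consecutive pairs.
\end{itemize}

\end{document}
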